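# An Elementary Proof of the Tight Ratio for Fractional Online Matching in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Peng [6] identified
$$\tau(k,d)=1-\left(1-\tfrac kd\right)\left(1-\tfrac1d\right)^{d-k}$$
as the best competitive ratio for fractional online $b$-matching in $(k,d)$-bounded graphs, for integers $1\le k\le d$. We give short proofs of both directions that use neither duality nor a potential function. Our algorithm cuts each capacity into bins and offers each request to the bins in rounds. A single inequality shows that every round shrinks the gap to the optimum by one factor of the product above. The upper bound, which covers randomized algorithms, is a double count on a random instance. The algorithm's analysis holds for arbitrary capacities and request sizes, so it also gives $\tau(k,d)$ for the fractional allocation problem with the same $k$ and $d$.

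**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online matching, bounded-degree graphs, allocation problem, elementary proofs

## 1 Introduction

An advertising platform must assign each impression as it appears, without exceeding any advertiser's budget. In the standard models of this task, the best competitive ratio is $1-1/e$ [7, 8, 9]. Naor and Wajc [10] proposed restricting the input to $(k,d)$-graphs, in which an impression suits at most $d$ advertisers and each advertiser sees enough impressions to spend its budget $k$ times. For integers $1\le k\le d$, the main result of Cohen and Peng [6, Theorems 2 and 6] is that the best ratio for fractional $b$-matching in these graphs is $\tau(k,d)$. This paper gives a simpler proof of that result.

**Related work.** Buchbinder, Jain and Naor [5] obtained the ratio $1-(1-1/d)^d=\tau(1,d)$ for fractional allocation with online degrees at most $d$, by a primal-dual analysis. Azar, Cohen and Roytman [2] proved it optimal by modeling all online algorithms with a linear program and solving the dual. Bhangale, Chakraborty and Harsha [4] give a primal-dual proof for $d=2$. The range $k\ge d$ is studied in [1, 10]. For graphs without degree bounds, Banerjee, Deo-Campo Vuong and Kleinberg [3] prove that water-filling is minimax optimal.

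The only proof we know for general $k\le d$ is that of [6]. Its algorithm secures a $k/d$ share of every capacity and distributes the remainder by water-filling. The analysis builds a piecewise linear potential, proves dual feasibility, and compares primal and dual increments in three cases. A second potential handles the allocation problem. The upper bound requires another linear program and an explicit solution of its dual.

**Our Contributions.** In Section 3, we replace water-filling with a rule under which the final content of each bin has a closed form. Comparing that form with an optimal solution gives $\tau(k,d)$ directly. The argument works for all capacities. This matters because the algorithm of [6] can fall below $\tau(k,d)$ when the capacities are not all one (Remark 5).

In Section 4, we take the hard instance of [6] and make its choices random. The upper bound then follows by counting one set of edges in two ways.

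In Section 5, we read off the results for fractional allocation. For integer $k$ we obtain the tight ratio $\tau(k,d)$. For real $0<k\le d$ we recover the ratio $1-(1-k/d)e^{k/d-1}$ of [6, Theorem 7]. We do not treat the separate hardness result for AdWords with general bids [6, Theorem 11].

Several ingredients are borrowed. Accounting by slices of the budget goes back to [7, 9]. The algorithm of [5] uses $d$ budget levels and splits a request equally within the lowest level. Securing a $k/d$ share first is the idea of [6]. Our recurrence has the form familiar from greedy submodular maximization [11]. The hard instance is due to [2, 6], and hiding the optimal matching at random goes back to [8]. Xu [12] also analyzes a layered instance of this kind by symmetry. What we add is the offering rule, its analysis in Lemma 4, and the count in Section 4.2.

## 2 Preliminaries

#### The model

The input is a bipartite graph $G=(L,R,E)$, and $N(v)$ denotes the set of neighbors of $v$. Each *server* $i\in L$ has a capacity $B(i)>0$, known in advance. The *requests* $j\in R$ arrive one at a time. Request $j$ reveals its size $b(j)>0$ and the set $N(j)$. The algorithm then irrevocably chooses fractions $x_{i,j}\ge0$ for $i\in N(j)$, subject to
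$$\sum_{i\in N(j)}x_{i,j}\le1\quad(j\in R),\qquad\sum_{j\in N(i)}b(j)\,x_{i,j}\le B(i)\quad(i\in L).$$
The value of a solution is $\sum_{(i,j)\in E}b(j)\,x_{i,j}$. We write $\mathrm{ALG}$ for the algorithm's value and $\mathrm{OPT}$ for the largest feasible value. An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\ge c\cdot\mathrm{OPT}$ on every input.

This is the fractional *allocation problem*. Fractional *$b$-matching* is the case in which every size is $1$.

▶ **Definition 1** ($(k,d)$-graph [6, 10]). *The input is a $(k,d)$-graph if $|N(j)|\le d$ for every request $j$, and $\sum_{j\in N(i)}b(j)\ge k\,B(i)$ for every server $i$.*

Throughout, $d$ is a positive integer and $0^0=1$. As in [6], the algorithm knows $k$ and $d$.

**Rounding the fractional solution.** Like the theorems of [6], ours concern fractional solutions. Cohen and Peng pass to integral solutions using [5, Theorem 5.4], which they quote in the following form. A fractional allocation can be rounded online and deterministically, keeping a $1-o(1)$ share of its value, if
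$$\Big(1+\max_j b(j)\Big)\sqrt{\ln(2|L|)\big/\min_i B(i)}=o(1).$$
The same rounding applies to our algorithm. None of the proofs below uses it.

## 3 Matching on bounded-degree graphs

▶ **Theorem 2.** *Let $1\le k\le d$ be integers. Fractional online $b$-matching in $(k,d)$-graphs with arbitrary capacities has a deterministic $\tau(k,d)$-competitive algorithm.*

We keep the sizes $b(j)$ in the notation, so that Section 5 needs no new argument.

### 3.1 The Equal-Offers algorithm

The algorithm takes *widths* $a_0,\dots,a_m$ that satisfy
$$a_0=k,\qquad 0<a_t\le1\ \text{ for } 1\le t\le m,\qquad a_0+\dots+a_m=d.\tag{1}$$
For integer $k$ we use the *standard widths*, given by $m=d-k$ and $(a_0,\dots,a_m)=(k,1,\dots,1)$. For these,
$$\prod_{t=0}^{m}\Big(1-\frac{a_t}{d}\Big)=1-\tau(k,d).\tag{2}$$
Each server $i$ has bins $0,\dots,m$, initially empty. Its bin $t$ has size $a_tB(i)/d$.

> **Algorithm 1** The Equal-Offers algorithm.
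>
> When request $j$ arrives, set $r_0(j)=b(j)$. In each round $t=0,\dots,m$:
>
> 1. Offer the amount $r_t(j)/d$ to bin $t$ of every server in $N(j)$.
> 2. Each of these bins accepts as much of its offer as fits.
> 3. Let $r_{t+1}(j)$ be $r_t(j)$ minus the total accepted in this round.
>
> Let $x_{i,j}$ be the amount of $j$ accepted by the bins of $i$, divided by $b(j)$.

All rounds of a request are completed before the next request arrives, so the algorithm is online.

### 3.2 The algorithm's feasibility

▶ **Lemma 3.** *The output is feasible, and $0\le r_t(j)\le b(j)$ for all $t$ and $j$.*

**Proof.** Round $t$ makes at most $d$ offers of $r_t(j)/d$ each. By induction, $0\le r_{t+1}(j)\le r_t(j)$, so at most $b(j)$ is accepted in total. The sizes of the bins of $i$ sum to $B(i)$, so no capacity is exceeded. ◀

### 3.3 The algorithm's competitive ratio

Let
$$S_t=\sum_{j\in R}\big(b(j)-r_t(j)\big).$$
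This is the total content, at the end of the input, of all bins numbered below $t$. In particular, $S_0=0$ and $S_{m+1}=\mathrm{ALG}$.

▶ **Lemma 4.** *On a $(k,d)$-graph, for any widths satisfying (1) and every $0\le t\le m$,*
$$S_{t+1}-S_t\ \ge\ \frac{a_t}{d}\,(\mathrm{OPT}-S_t).$$

**Proof.** A bin either fills up or accepts everything it is ever offered. Its final content is therefore the smaller of its size and the sum of its offers, and so
$$S_{t+1}-S_t=\frac1d\sum_{i\in L}\min\Big\{a_tB(i),\ \sum_{j\in N(i)}r_t(j)\Big\}.\tag{3}$$

For $t=0$, each minimum equals $kB(i)$ by Definition 1. The claim follows because $\sum_iB(i)\ge\mathrm{OPT}$.

For $t\ge1$, let $x^*$ be an optimal solution. Both entries of the minimum are at least $a_t\sum_{j\in N(i)}x^*_{i,j}\,r_t(j)$. The first is, because $r_t(j)\le b(j)$ and $x^*$ respects the capacity of $i$. The second is, because $a_tx^*_{i,j}\le1$. Finally,
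$$\sum_{(i,j)\in E}x^*_{i,j}\,r_t(j)=\mathrm{OPT}-\sum_{j\in R}\big(b(j)-r_t(j)\big)\sum_{i\in N(j)}x^*_{i,j}\ \ge\ \mathrm{OPT}-S_t.$$
Substituting into (3) proves the claim. ◀

**Proof of Theorem 2.** Lemma 4 says that $\mathrm{OPT}-S_{t+1}\le(1-a_t/d)(\mathrm{OPT}-S_t)$. Applying this for $t=0,\dots,m$ gives
$$\mathrm{OPT}-\mathrm{ALG}\ \le\ \mathrm{OPT}\cdot\prod_{t=0}^m\Big(1-\frac{a_t}{d}\Big).\tag{4}$$
For the standard widths, the product is $1-\tau(k,d)$ by (2). ◀

▶ **Remark 5** (Capacities in the original proof). Case 2 of [6, Lemma 5] bounds the volume needed to raise the level (load divided by capacity) of a request's neighbors by $\delta$. The bound used is $d\delta$. This is valid for unit capacities, but in general the volume can be $\delta\sum_{i\in N(j)}B(i)$.

The difference affects the guarantee. Let $k=1$ and $d=2$. Take servers $u,u'$ of capacity $1$ and $v,v'$ of capacity $2$, and six unit requests with neighborhoods
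$$\{u,u'\},\quad\{v,v'\},\quad\{v,v'\},\quad\{u,v\},\quad\{v\},\quad\{v\}.$$
This is a $(1,2)$-graph with $\mathrm{OPT}=6$. The algorithm of [6] splits the first three requests evenly, bringing every level to $1/2$. It serves the fourth by water-filling alone, which gives $1/3$ to $u$ and $2/3$ to $v$. The final loads of $u,u',v,v'$ are $5/6,\,1/2,\,2,\,1$, so its ratio is $13/18<3/4=\tau(1,2)$. Our Theorem 2 shows that the statement of [6, Theorem 2] is nevertheless true for all capacities.

## 4 Upper bounds for fractional matching

▶ **Theorem 6.** *Let $1\le k\le d$ be integers. No online algorithm for fractional $b$-matching in $(k,d)$-graphs, deterministic or randomized, has a competitive ratio above $\tau(k,d)$. This holds even if all capacities equal a prescribed positive integer $B$.*

It suffices to treat $B=1$. Given an algorithm for capacity $B$, feed it $B$ copies of each request and average its answers. This yields an algorithm for capacity $1$ with the same guarantee.

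### 4.1 The random instance

Use the standard widths. Let $L_0$ be a set of $n$ servers of capacity $1$, where $n$ is any positive multiple of $d^{m+1}$. Phase $t=0,\dots,m$ has three steps.

1. Split $L_t$, in index order, into groups of $d$ servers.
2. For each group, send $a_t$ *group requests*, each adjacent to exactly that group.
3. Remove $a_t$ servers from each group, chosen uniformly with fresh randomness. The remaining servers form $L_{t+1}$.

Step 1 is possible because $|L_t|=n\prod_{s<t}(1-a_s/d)$ is a multiple of $d^{m+1-t}$. Call the servers of $W=L_{m+1}$ *survivors*. At the end, each survivor receives one request adjacent only to it.

Every request has at most $d$ neighbors, and phase $0$ gives every server $k$ neighbors, so this is a $(k,d)$-graph. Match each group's requests to the servers removed from that group, and each survivor to its own request. This shows that $\mathrm{OPT}=n$ and that there are exactly $n-|W|$ group requests. By (2), every outcome has $|W|=(1-\tau(k,d))\,n$.

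### 4.2 Bounding the online value

**Proof of Theorem 6.** Let $j$ be a group request of phase $t$, and let $y_j$ be the amount of $j$ that the algorithm assigns to servers outside $W$. Condition on the whole history up to and including the assignment of $j$. The removals of phases $t,\dots,m$ are still to come, so each of the $d$ neighbors of $j$ survives with the same probability $p_t=\prod_{s=t}^m(1-a_s/d)$. At most one unit of $j$ is assigned, and hence
$$\mathbb E[y_j]\ \le\ 1-p_t\ =\ 1-\frac{\mathbb E\,|N(j)\cap W|}{d}.\tag{5}$$

Each survivor is adjacent to exactly $a_0+\dots+a_m=d$ group requests. Summing over the group requests therefore gives $\sum_j|N(j)\cap W|=d\,|W|$. Since there are $n-|W|$ of them, (5) yields
$$\mathbb E\Big[\sum_jy_j\Big]\le(n-|W|)-|W|.$$

The servers outside $W$ hold $\sum_jy_j$ in total, and the survivors hold at most $|W|$. Thus
$$\mathbb E[\mathrm{ALG}]\le n-|W|=\tau(k,d)\cdot\mathrm{OPT}.$$
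The instance is drawn independently of the algorithm's random bits, so some fixed instance satisfies the same bound. ◀

Because $n$ can be arbitrarily large, the bound also holds if the definition of competitiveness allows an additive constant.

## 5 Allocation problem

▶ **Theorem 7.** *Consider fractional online allocation in $(k,d)$-graphs, with arbitrary sizes and capacities, where $0<k\le d$.*

1. *If $k$ is an integer, there is a deterministic $\tau(k,d)$-competitive algorithm, and no randomized algorithm does better.*
2. *For real $k$ and $\alpha=k/d$, there is a deterministic $\big(1-(1-\alpha)e^{\alpha-1}\big)$-competitive algorithm.*

**Proof.** Inequality (4) was proved for arbitrary sizes and for all widths satisfying (1). The standard widths give the algorithm in part 1. It is optimal by Theorem 6, since $b$-matching is a special case of allocation.

For part 2, take $a_0=k$ and $m=\lceil d-k\rceil$, and set $a_t=(d-k)/m$ for $1\le t\le m$. These widths satisfy (1). Since $1-z\le e^{-z}$, the product in (4) is at most
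$$\Big(1-\frac kd\Big)e^{-(d-k)/d}=(1-\alpha)e^{\alpha-1}.\qquad◀$$

## References

1. Susanne Albers and Sebastian Schubert. Tight bounds for online matching in bounded-degree graphs with vertex capacities. In *ESA 2022*, LIPIcs 244, pages 4:1–4:16.
2. Yossi Azar, Ilan Reuven Cohen, and Alan Roytman. Online lower bounds via duality. In *SODA 2017*, pages 1038–1050.
3. Siddhartha Banerjee, Ramiro N. Deo-Campo Vuong, and Robert Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.
4. Amey Bhangale, Arghya Chakraborty, and Prahladh Harsha. Optimal online bipartite matching in degree-2 graphs. In *ISAAC 2025*, LIPIcs 359, article 13.
5. Niv Buchbinder, Kamal Jain, and Joseph Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA 2007*, pages 253–264.
6. Ilan Reuven Cohen and Binghui Peng. Primal-dual schemes for online matching in bounded degree graphs. In *ESA 2023*, LIPIcs 274, pages 35:1–35:17.
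7. Bala Kalyanasundaram and Kirk R. Pruhs. An optimal deterministic algorithm for online $b$-matching. *Theoretical Computer Science*, 233(1–2):319–325, 2000.
8. Richard M. Karp, Umesh V. Vazirani, and Vijay V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC 1990*, pages 352–358.
9. Aranyak Mehta, Amin Saberi, Umesh Vazirani, and Vijay Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), article 22, 2007.
10. Joseph Naor and David Wajc. Near-optimum online ad allocation for targeted advertising. *ACM Transactions on Economics and Computation*, 6(3–4):1–20, 2018.
11. George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.
12. Pan Xu. Certifying capacity and gaps of the rank-dependent gain-sharing framework for Ranking. arXiv:2610.17545, 2026.
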